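# With Unit Gain and Power-Law Step-Sizes, the Opto-Electronic Coherent Ising Machine Performs Breadth-First Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pramanik, Chatterjee and Oza proposed running the opto-electronic coherent Ising machine at unit gain, with a decreasing step-size multiplying the couplings, the field and the Gaussian noise. They analysed its linearisation. We ask which spin configuration the exact machine returns, and answer this for all couplings, all fields, and all step-sizes $\beta_k=\beta_0(k+1)^{-r}$ with $0<r\le1$. The machine performs a weighted breadth-first search from the spins that carry a field. A spin reached in round $d$ decays like $\beta_k^{(1-3^{-d})/2}$, and its sign almost surely freezes to that of an explicit nested cube root. The other spins never freeze and, after rescaling, sample a quartic Gibbs distribution. When the couplings and fields are bounded, the search amplitudes stay away from zero and infinity, and the number of spins is at most exponential in $d$, we also find the freezing time. It is doubly exponential in $d$. In particular, the linearised convergence guarantee does not extend to the exact transfer function, contrary to what was conjectured.

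## I. Introduction

Many combinatorial optimisation problems can be written as the search for a ground state of an Ising model [1]. Coherent Ising machines (CIMs) approach this task by representing each spin with a continuous amplitude, whose sign is read at the end of the run. They have been designed around optical parametric oscillators [2] and, more economically, around opto-electronic oscillators (OEOs) [3].

Pramanik, Chatterjee and Oza [4] gave a convergence analysis of the OEO-based machine. They inserted the external field without an ancillary spin, fixed the gain to one, and scaled the gradient and the noise by a decreasing step-size. After linearising the transfer function, they obtained almost sure convergence to the optimum of the relaxed problem under a Polyak–Łojasiewicz (PL) inequality. They conjectured that the linearisation could be removed, and left the rounded spins for future work. A subsequent paper [5] treats a clipped transfer function, which is exactly linear near the origin.

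Some effects of the nonlinearity are known. A third-order truncation relates the OEO dynamics to that of parametric oscillators [6]. Noise-injected machines have been used as approximate Boltzmann samplers [7], and CIMs have been modelled by Langevin dynamics in a quartic potential [8]. Closest to our question, De Prins et al. [9] point out that fields dominate couplings at small amplitudes. They compute the first-order response to the field, which is singular at unit gain, and compare remedies numerically. To our knowledge, the limiting output of the machine of [4] has not been identified.

Three ideas from other areas are related to our answer. Successive cube roots describe the amplitudes at Hopf bifurcations of feed-forward chains [10]. There the direction of propagation is built into the wiring, whereas our couplings are symmetric. The same exponents set the doubly exponential threshold for boundary conditions in the equilibrium $\varphi^4$ model [11]. Finally, non-Gaussian Gibbs limits for constant step-size stochastic gradient descent at flat minima were observed in [12] and studied further in [13].

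## II. OEO-based Coherent Ising Machines with Decreasing Step-Sizes

Let $J$ be a real $n\times n$ coupling matrix, let $Q=\frac12(J+J^\top)$, and let $h\in\mathbb R^n$ be the external field. The relaxed problem is to minimise
$$E(s)=\tfrac12s^\top Qs+h^\top s,\qquad s\in[-\tfrac12,\tfrac12]^n,$$
and its optimal value is denoted by $E^*$. At unit gain, the modified economical CIM (ECIM) of [4] iterates
$$f^{(k)}=s^{(k)}-\beta_k\big(Qs^{(k)}+h-\zeta^{(k)}\big),\qquad s^{(k+1)}=\phi\big(f^{(k)}\big).\tag{1}$$
Here $\zeta^{(k)}$ is the noise, and the transfer function
$$\phi(x)=\cos^2(x-\pi/4)-\tfrac12=\tfrac12\sin2x$$
acts element-wise. The output after $k$ iterations is $\operatorname{sgn}s^{(k)}$.

Replacing $\phi(x)$ by $x$ turns Eq. (1) into noisy gradient-descent. However, the discarded term $-\frac23x^3$ is not multiplied by $\beta_k$. As the step-size decreases, this term pulls every amplitude to zero. The signs depend on the direction from which the origin is approached, and it is this direction that we determine.

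## III. Main Contributions

For power-law step-sizes, we describe the long-time behaviour of Eq. (1) on every instance, with no convexity or genericity assumption. A finite search divides the spins into reached and unreached ones. Theorem 1 gives the almost sure asymptotics of each reached spin. Theorem 2 gives the joint limit law of the unreached spins, and shows that every sign pattern on them recurs forever. This covers the exact cancellations that arise with integer couplings.

Under the uniformity conditions of Theorem 3, we then locate the last iteration at which a spin of round $d$ differs from its limiting sign. For $r<1$, its logarithm is asymptotic to $d\,3^d\ln3/(2r)$ with high probability.

Finally, we apply these results. If every spin carries a field, the limiting output ignores the couplings, which gives a strongly convex counterexample to the conjecture of [4]. On the other hand, the machine evaluates layered feed-forward networks with cube-root activation and non-zero node values, and predicting its limiting output is P-hard.

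## IV. Preliminary Remarks and Assumptions

The following assumptions hold throughout.

1. The function $\phi:\mathbb R\to[-\frac12,\frac12]$ is continuous, $|\phi(x)|<|x|$ for $x\ne0$, and $\phi(x)=x-\kappa x^3+O(|x|^5)$ near zero, with $\kappa>0$. The ECIM has $\kappa=2/3$. The function $\frac12\tanh2x$ is also covered.
2. The step-sizes are $\beta_k=\beta_0(k+1)^{-r}$, with $\beta_0>0$ and $0<r\le1$. The range suggested in [4] is $\frac12<r\le1$.
3. The vectors $\zeta^{(k)}$ are independent with law $\mathcal N(0,\sigma^2I)$, where $\sigma>0$. The initial state is any point of $[-\frac12,\frac12]^n$.

Cube roots are real, and an integer is called *dyadic* if it is a power of two. We measure elapsed time by $t_k=\sum_{j<k}\beta_j$, and note that for $k\ge1$,
$$t_{2k}-t_k\ge\tfrac12\beta_0(2k)^{1-r}\ge\tfrac12\beta_0,\qquad t_{4k}-t_k\le3\beta_0k^{1-r}.\tag{2}$$
We define $\gamma_j$ by $\sqrt{\beta_j/\beta_{j+1}}=1+\beta_j\gamma_j$. Then $\gamma_j=\gamma+O(j^{-c})$ for some $c>0$, where
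$$\gamma=0\ \text{ if } r<1,\qquad \gamma=1/(2\beta_0)\ \text{ if } r=1.$$

## V. Coherent Ising Machine and Breadth-First Search

To motivate the search, consider a spin with $h_i\ne0$. Balancing $\kappa s_i^3$ against $\beta_kh_i$ suggests an amplitude of order $\beta_k^{1/3}$. A neighbour with no field is then driven by a term of order $\beta_k^{4/3}$, which suggests an amplitude of order $\beta_k^{4/9}$. Continuing gives the exponents $\frac13,\frac49,\frac{13}{27},\dots$ All of them are below $\frac12$, the exponent sustained by the noise alone.

Accordingly, set $g_{0,i}=h_i$, and for $d=1,2,\dots$ define
$$\begin{aligned}
L_d&=\{i\notin L_1\cup\dots\cup L_{d-1}:\ g_{d-1,i}\ne0\},\\
u_i&=-(g_{d-1,i}/\kappa)^{1/3}\qquad(i\in L_d),\\
g_{d,i}&=\sum_{l\in L_d}Q_{il}u_l\qquad(1\le i\le n).
\end{aligned}\tag{3}$$
A spin in $L_d$ is *reached in round $d$*. At most $n$ rounds are non-empty, and we write $U$ for the set of spins that are never reached. If no sum in Eq. (3) cancels, $L_d$ consists of the spins at graph distance $d-1$ from the support of $h$. A spin whose inputs cancel may be reached later, or not at all.

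We formalise our claims as follows.

**Theorem 1.** *Almost surely, for every $d$ and every $i\in L_d$,*
$$s_i^{(k)}=u_i\,\beta_k^{(1-3^{-d})/2}+O\Big(\beta_k^{(1+3^{-d})/2}\sqrt{\ln k}\Big).$$
*In particular, $\operatorname{sgn}s_i^{(k)}=\operatorname{sgn}u_i$ for all large $k$. For $i\in U$, almost surely $s_i^{(k)}=O(\beta_k^{1/2}(\ln k)^{1/4})$.*

**Theorem 2.** *Suppose $U\neq\emptyset$. Then $s_U^{(k)}/\sqrt{\beta_k}$ converges in law to the distribution $\pi$ on $\mathbb R^U$ with density proportional to $e^{-2W(y)/\sigma^2}$, where*
$$W(y)=\frac\kappa4\sum_{i\in U}y_i^4+\frac12y^\top(Q_{UU}-\gamma I)y.$$
*Almost surely, $\operatorname{sgn}s_U^{(k)}$ takes every value in $\{\pm1\}^U$ infinitely often.*

Both proofs use the same change of variables. Put $\theta_d=3^{-d}/2$ and
$$y^{(j)}=\frac{s^{(j)}}{\sqrt{\beta_j}},\qquad
m_i^{(j)}=\begin{cases}u_i\beta_j^{-\theta_d},&i\in L_d,\\0,&i\in U,\end{cases}\qquad z^{(j)}=y^{(j)}-m^{(j)}.$$
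Fix $M\ge2$ such that
$$\max_i\sum_l|Q_{il}|\le M,\qquad\|h\|_\infty\le M,\qquad M^{-1}\le|u_i|\le M\quad(i\notin U).\tag{4}$$
Every instance admits such an $M$. Unless stated otherwise, positive constants and the meaning of "large" depend only on $\phi,\beta_0,r,\sigma$ and $M$. In particular, they do not depend on $n$ or $s^{(0)}$.

The profile $m$ nearly balances the forces on each spin. Indeed,
$$h_i\beta_j^{-1/2}+(Qm^{(j)})_i=\sum_{e\ge0}g_{e,i}\,\beta_j^{-\theta_e}.$$
For $i\in U$, every term on the right vanishes. For $i\in L_d$, the terms with $e<d-1$ vanish, and the term with $e=d-1$ equals $-\kappa(m_i^{(j)})^3$. When $\beta_j\le1$, the remaining terms total at most $M^2\beta_j^{-\theta_d}$ in absolute value. Hence, for every spin,
$$\Big|\kappa(m_i^{(j)})^3+h_i\beta_j^{-1/2}+(Qm^{(j)})_i\Big|\le M^3|m_i^{(j)}|.\tag{5}$$

For a reached spin, this residual force is of order $|m_i|$, while the restoring force has stiffness of order $m_i^2$. We shall deduce that $z_i$ itself tends to zero. This is why a cancellation in Eq. (3) leaves no effective field behind.

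## VI. Bounds on the Noise

We realise the noise through a standard Brownian motion $B$ in $\mathbb R^n$, so that
$$N_i(p,q):=\sum_{j=p}^{q-1}\sqrt{\beta_j}\,\zeta_i^{(j)}=\sigma\big(B_i(t_q)-B_i(t_p)\big).$$
For dyadic $k\ge2$ and $\lambda\ge1$, we use two events.

1. Let $G_k$ be the event that $|N_i(p,q)|\le4\sigma\sqrt{(t_q-t_p)\ln k}$ for all $i$ and all $k/2\le p<q\le4k$. There are at most $8nk^2$ conditions, each failing with probability at most $2k^{-8}$. Thus
$$\mathbb P(G_k^c)\le nk^{-2}.\tag{6}$$

2. Let $H_k(\lambda)$ be the event that $|N_i(p,q)|\le\lambda+\lambda^3(t_q-t_p)$ for all $i$ and all $k\le p<q\le4k$. Cover $[t_k,t_{4k}]$ by consecutive intervals of length $\lambda^{-2}$. Any $[t_p,t_q]$ is covered by at most $2+\lambda^2(t_q-t_p)$ of them. So $H_k(\lambda)$ holds if, on each interval, every $\sigma B_i$ stays within $\lambda/4$ of its initial value. The Brownian maximal inequality and Eq. (2) give
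$$\mathbb P(H_k(\lambda)^c)\le2n(1+3\beta_0k^{1-r}\lambda^2)e^{-\lambda^4/(32\sigma^2)}\le Cnk^{1-r}e^{-c\lambda^4}.\tag{7}$$

By the arithmetic–geometric mean inequality, $G_k\subseteq H_k(\lambda)$ whenever $\lambda^4\ge4\sigma^2\ln k$.

## VII. Convergence Analysis

### A. The Rescaled Iteration

Define $b^{(j)}$ and the remainder $e^{(j)}$ by the identities
$$\begin{aligned}
z_i^{(j+1)}&=z_i^{(j)}-\beta_jb_i^{(j)}+\sqrt{\beta_j}\,\zeta_i^{(j)},\\
b_i^{(j)}&=\kappa\big((y_i^{(j)})^3-(m_i^{(j)})^3\big)+\big((Q-\gamma_jI)z^{(j)}\big)_i+e_i^{(j)}.
\end{aligned}\tag{8}$$

**Lemma 1.** *For large dyadic $k$, on $G_k$, and for all $i$ and $k\le j<4k$,*
$$|e_i^{(j)}|\le C|m_i^{(j)}|+C\beta_k^{1/6}\ln k,\qquad|z_i^{(j+1)}-z_i^{(j)}|\le C\sqrt{\beta_k\ln k}.$$

*Proof.* On $G_k$, for $k/2\le j<4k$, we have
$$\|f^{(j)}-s^{(j)}\|_\infty\le\delta:=C\beta_k\sqrt{\ln k}.$$
Assumption 1 gives $c_0\in(0,\frac13]$ such that $|\phi(x)|\le|x|-c_0|x|^3$ for $|x|\le1$. The function $x-c_0x^3$ is increasing on $[0,1]$. Hence $a_j=\|s^{(j)}\|_\infty$ satisfies
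$$a_{j+1}\le a_j-c_0a_j^3+\delta.$$

Let $a_*=(2\delta/c_0)^{1/3}$. If $a_j\le a_*$, then $a_{j+1}\le a_*$ by monotonicity. If $a_j>a_*$, then $a_{j+1}\le a_j(1-c_0a_j^2/2)$, so $a_{j+1}^{-2}\ge a_j^{-2}+c_0$. The second case can last for at most $1+1/(c_0a_*^2)\le Ck^{2/3}<k/2$ steps. Therefore $a_j\le a_*$ for $k\le j\le4k$.

For $k\le j<4k$, the expansion of $\phi$ now yields
$$s_i^{(j+1)}=f_i^{(j)}-\kappa(s_i^{(j)})^3+O(\delta^{5/3})=s_i^{(j)}+O(\delta).\tag{9}$$
Multiply by $(1+\beta_j\gamma_j)/\sqrt{\beta_j}$. Omitting the index $j$ on $y$ and $\zeta$ on the right, we obtain
$$y_i^{(j+1)}=y_i-\beta_j\Big[\kappa y_i^3+(Qy)_i+h_i\beta_j^{-1/2}-\gamma_jy_i+O\big(\delta^{5/3}\beta_k^{-3/2}+\delta\beta_k^{-1/2}\big)\Big]+\sqrt{\beta_j}\,\zeta_i.$$
The error inside the bracket is $O(\beta_k^{1/6}\ln k)$. Also,
$$|m_i^{(j+1)}-m_i^{(j)}|\le\beta_j\gamma_j|m_i^{(j)}|\le C\beta_k^{5/6}.\tag{10}$$
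Subtracting $m_i^{(j+1)}$ and using Eq. (5) proves the bound on $e_i^{(j)}$. Finally, Eq. (9) gives $|y_i^{(j+1)}-y_i^{(j)}|\le C\delta\beta_k^{-1/2}+C\beta_k^{1/2}$. Together with Eq. (10), this bounds the increments of $z$. ∎

We have $(m+z)^3-m^3=z(3m^2+3mz+z^2)$ and $3m^2+3mz+z^2\ge(m^2+z^2)/6$. In the setting of Lemma 1, it follows that
$$b_i\operatorname{sgn}z_i\ge\frac\kappa6|z_i|(m_i^2+z_i^2)-C\big(\|z\|_\infty+|m_i|+1\big).\tag{11}$$

### B. A Bound on All the Spins

We exploit Eq. (11) through a standard last-exit argument.

**Lemma 2.** *Fix a spin $i$, indices $p<q$, and $a,v>0$. Suppose that:*

1. *$|z_i^{(j+1)}-z_i^{(j)}|\le a$ for $p\le j<q$;*
2. *$b_i^{(j)}\operatorname{sgn}z_i^{(j)}\ge2v$ whenever $p\le j<q$ and $|z_i^{(j)}|\ge a$;*
3. *$|N_i(p',q')|\le a+v(t_{q'}-t_{p'})$ for $p\le p'<q'\le q$.*

*Then $|z_i^{(j)}|\le3a$ for every $j\in[p,q]$ with $v(t_j-t_p)\ge|z_i^{(p)}|$.*

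*Proof.* Suppose $z_i^{(j)}>3a$ for such a $j$. The negative case is symmetric. Let $p'\ge p$ be the least index such that $z_i\ge a$ throughout $[p',j]$. Conditions 2 and 3 give
$$z_i^{(j)}\le z_i^{(p')}+a-v(t_j-t_{p'}).$$
If $p'=p$, the right side is at most $a$. Otherwise condition 1 gives $z_i^{(p')}<2a$, and the right side is less than $3a$. Both cases are contradictory. ∎

**Lemma 3.** *There is a constant $K$ such that, for large dyadic $k$ and every $\lambda\ge1$, on $G_k\cap H_k(\lambda)$,*
$$\|z^{(j)}\|_\infty\le K\lambda\qquad(2k\le j\le4k).$$

*Proof.* Let $K_0$ be a large constant and $a\ge K_0\lambda$. Suppose that $\|z^{(j)}\|_\infty\le6a$ throughout $[p,4k]$, where $p\ge k$. We claim that this bound halves after a short time.

If $|z_i|\ge a$, then Eq. (11) and the inequality $C|m_i|\le\frac\kappa6am_i^2+C'/a$ give
$$b_i\operatorname{sgn}z_i\ge\frac\kappa6a^3-C''a\ge\frac\kappa{12}a^3.$$
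Take $v=\kappa a^3/24$. For large $K_0$ we have $a\ge\lambda$ and $v\ge\lambda^3$. Lemma 1 and the event $H_k(\lambda)$ supply the other two conditions of Lemma 2. Hence
$$\|z^{(j)}\|_\infty\le3a\qquad\text{whenever } j\le4k \text{ and } t_j-t_p\ge\frac{144}{\kappa a^2}.$$

Initially, $\|z^{(j)}\|_\infty\le C\beta_k^{-1/2}\le k$ on $[k,4k]$. We may therefore apply the claim successively with
$$a=kK_0\lambda,\quad \tfrac k2K_0\lambda,\quad\dots,\quad K_0\lambda.$$
Allowing one step of overshoot per application, the total time used is at most
$$\frac{192}{\kappa K_0^2}+(1+\log_2k)\beta_k.$$
For large $K_0$ and $k$, this is less than $\beta_0/2\le t_{2k}-t_k$. The lemma follows with $K=3K_0$. ∎

In the next two subsections the instance is fixed, and constants may depend on it.

### C. The Reached Spins

We now prove Theorem 1. By Eq. (6) and the Borel–Cantelli lemma, almost surely $G_k$ holds for all large dyadic $k$. Lemma 3 with $\lambda^4=4\sigma^2\ln k$ then gives
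$$\|z^{(j)}\|_\infty=O\big((\ln j)^{1/4}\big).\tag{12}$$
This proves the assertion for $i\in U$.

Let $i\in L_d$ and put $\mu=|m_i^{(k)}|$. This quantity grows as a positive power of $k$ and is at most $M\beta_k^{-1/6}$. Moreover, $\mu\le|m_i^{(j)}|\le2\mu$ on $[k,4k]$. We apply Lemma 2 on this range with
$$a=\frac{K_1\sqrt{\ln k}}\mu,\qquad v=\frac{\kappa\mu^2a}{24},\qquad K_1^2=\frac{96\sigma^2}\kappa.$$

Its three conditions hold for large dyadic $k$:

1. We have $a\ge c\beta_k^{1/6}\sqrt{\ln k}$, which exceeds the increment bound of Lemma 1.
2. If $|z_i|\ge a$, Eqs. (11) and (12) give $b_i\operatorname{sgn}z_i\ge4v-O(\mu)\ge2v$, since $v$ is of order $\mu\sqrt{\ln k}$.
3. We have $av=4\sigma^2\ln k$, so $a+v\tau\ge4\sigma\sqrt{\tau\ln k}$ for all $\tau\ge0$, and $G_k$ applies.

Also, $v(t_{2k}-t_k)\ge|z_i^{(k)}|$ by Eqs. (2) and (12). Thus $|z_i^{(j)}|\le3a$ on $[2k,4k]$. Consequently,
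$$z_i^{(j)}=O\big(\beta_j^{\theta_d}\sqrt{\ln j}\big)\qquad\text{almost surely}.\tag{13}$$
Multiplying by $\sqrt{\beta_j}$ completes the proof. ∎

### D. The Unreached Spins

To prove Theorem 2, we compare the iteration with a diffusion over windows of fixed length, as is customary in stochastic approximation [14]. The diffusion is
$$dY=-\nabla W(Y)\,dt+\sigma\,dB_U.\tag{14}$$
It is non-explosive, has invariant law $\pi$, and has a continuous, strictly positive transition density. These are standard properties of Langevin diffusions with a smooth confining potential.

We first check that it mixes uniformly in its starting point. By Itô's formula and Jensen's inequality, $w(t)=\mathbb E\|Y(t)\|^2$ satisfies $w'\le C-cw^2$. So $w(1)$ is bounded independently of $Y(0)$, and $Y(1)$ lies in a fixed ball with probability at least $\frac12$. The time-two transition kernel therefore dominates a fixed non-zero measure. Doeblin's theorem gives
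$$\varepsilon(S):=\sup_{t\ge S}\ \sup_y\big\|\mathbb P_y(Y(t)\in\cdot)-\pi\big\|_{\rm TV}\longrightarrow0\qquad(S\to\infty).\tag{15}$$

On $U$ we have $m=0$ and $z=y$. Lemma 1, Eqs. (12) and (13), and $\gamma_j-\gamma=O(j^{-c})$ show that, almost surely,
$$b_U^{(j)}=\nabla W(z_U^{(j)})+o(1).$$
Interpolate the iteration by setting, for $t_j\le t\le t_{j+1}$,
$$Z(t)=z_U^{(j)}-(t-t_j)b_U^{(j)}+\sigma\big(B_U(t)-B_U(t_j)\big).$$
The maximal inequality and the Borel–Cantelli lemma give $\|Z(t)-z_U^{(j)}\|=O(\sqrt{\beta_j\ln j})$ on this interval. By Eq. (12), the relevant Lipschitz constant of $\nabla W$ is $O(\sqrt{\ln j})$. Hence, as a pathwise identity,
$$dZ=-\big(\nabla W(Z)+\rho(t)\big)dt+\sigma\,dB_U,\qquad\rho(t)\to0\ \text{ almost surely}.$$

Fix $S$, and let $p$ be the largest index with $t_p\le t_k-S$. Run Eq. (14) from $Y(t_p)=z_U^{(p)}$ with the same Brownian motion. The noise cancels in $Z-Y$, and $\nabla^2W\succeq-CI$. For large $k$, Grönwall's inequality gives
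$$\|z_U^{(k)}-Y(t_k)\|\le(S+1)e^{C(S+1)}\sup_{t\ge t_p}\|\rho(t)\|,$$
which tends to zero almost surely. Given the history up to iteration $p$, the law of $Y(t_k)$ is within $\varepsilon(S)$ of $\pi$. Letting $k\to\infty$ and then $S\to\infty$ proves convergence in law.

Let $\mathcal F_\ell$ be the history up to iteration $\ell$. The same argument proves convergence to $\pi$ conditionally on any event of positive probability in $\mathcal F_\ell$. Fix an open orthant $O$, and let $A$ be the event that $z_U^{(k)}\in O$ infinitely often. Since $\pi(\partial O)=0$, every $F\in\mathcal F_\ell$ satisfies
$$\mathbb P(A\cap F)\ge\lim_k\mathbb P\big(\{z_U^{(k)}\in O\}\cap F\big)=\pi(O)\,\mathbb P(F).$$
Thus $\mathbb P(A\mid\mathcal F_\ell)\ge\pi(O)>0$ for every $\ell$. Lévy's zero–one law gives $\mathbb P(A)=1$. ∎

## VIII. Number of Iterations Required

For a reached spin, define its *freezing time*
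$$T_i=\sup\{k:\ u_is_i^{(k)}\le0\},$$
with $T_i=0$ if the set is empty. This is the last iteration at which the spin differs from its limiting sign. It may, of course, show that sign many times before $T_i$.

**Theorem 3.** *There are $C$ and $d_0$, depending only on $\phi,\beta_0,r,\sigma,M$, with the following property. Suppose that Eq. (4) holds, that $i\in L_d$ with $d\ge d_0$, and that $n\le M^d$. Put*
$$\Gamma=d\,3^d\ \text{ if } r<1,\qquad\Gamma=d\ \text{ if } r=1.$$
*Then, from any initial state, with probability at least $1-e^{-d}$,*
$$\Big|\ln T_i-\frac{3^d}{2r}\ln\Gamma\Big|\le C\,3^d.$$

For example, take the ferromagnetic chain with $Q_{l,l+1}=Q_{l+1,l}=-\kappa$ and $h_1=-\kappa$, all other entries being zero. Then $L_d=\{d\}$ and every $u_i$ equals one, so the machine converges to the ground state. For $r<1$, however, with high probability its last spin freezes only at iteration
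$$T_n=\exp\Big(\frac{3^n}{2r}\big(n\ln3+\ln n+O(1)\big)\Big).$$

For the proof, put $X(j)=j^{2r3^{-d}}$. Uniformly in $d$ and $j\ge1$,
$$cX(j)\le|m_i^{(j)}|^4\le CX(j),\qquad X(2j)\le2X(j).\tag{16}$$
It suffices to show that $c\Gamma\le X(T_i)\le C\Gamma$ with the stated probability.

### A. The Upper Bound

Consider the dyadic $k$ with $X(k)\ge C_1\Gamma$, where $C_1\ge1$ is a constant to be chosen. For large $d$, all of them satisfy $\ln k\ge3^d$.

By Eq. (16), we may take $\lambda_k$ to be a small constant multiple of $X(k)^{1/4}$ such that $\lambda_k\ge1$ and $K\lambda_k<|m_i^{(k)}|$. On $G_k\cap H_k(\lambda_k)$, Lemma 3 shows that spin $i$ has its limiting sign throughout $[2k,4k]$. By Eqs. (6) and (7), the probability that any of these events fails is at most
$$M^d\sum_k\Big(k^{-2}+Ck^{1-r}e^{-c'X(k)}\Big).\tag{17}$$
The terms $k^{-2}$ sum to at most $2e^{-2\cdot3^d}$. For the others, we distinguish two cases.

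1. Let $r<1$. Since $x/\ln x$ is increasing for $x\ge e$, for large $d$ we have $X(k)/\ln X(k)\ge C_13^d/2$. Equivalently, $X(k)\ge C_1r\ln k$. If $c'C_1r\ge3$, each remaining term is at most $Ck^{-2}$.
2. Let $r=1$. Then $X(2k)-X(k)\ge3^{-d}$, so the remaining terms sum to at most $C3^de^{-c'C_1d}$.

In both cases, a large $C_1$ makes Eq. (17) at most $e^{-2d}$ for large $d$. Outside this event, $T_i$ is less than twice the smallest $k$ considered. Therefore $X(T_i)\le4C_1\Gamma$.

### B. The Lower Bound

Fix a small $\epsilon\in(0,1)$, to be chosen below, and then take $d$ large. The constants $c_1,C_2,C_3,C_4$ that follow do not depend on $\epsilon$.

Let $k_2$ be the largest dyadic integer with $X(k_2)\le\epsilon\Gamma$, and let $k_1=2^{-3^d}k_2$. For large $d$ we have $\ln k_1\ge3^d$. If $r<1$, we also have $\Gamma/2\le\ln k_2\le\Gamma/r$. We apply Eq. (2) to the last dyadic range if $r<1$, and to all $3^d$ dyadic ranges if $r=1$. In both cases,
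$$t_{k_2}-t_{k_1}\ge e^{c_1\Gamma},\qquad k_2^{1-r}\le e^{\Gamma/r}.\tag{18}$$

Take $\lambda=(C_2\Gamma)^{1/4}$, and let $\Omega$ be the intersection of $G_k\cap H_k(\lambda)$ over the $3^d$ dyadic values $k_1/2\le k\le k_2/4$. By Eqs. (6), (7) and (18), a large $C_2$ gives
$$\mathbb P(\Omega^c)\le(3M)^d\Big(4e^{-2\cdot3^d}+Ce^{(1/r-cC_2)\Gamma}\Big)\le e^{-2d}.$$
On $\Omega$, Lemma 3 gives $\|z^{(j)}\|_\infty\le K\lambda$ throughout $[k_1,k_2]$.

By Eq. (16), we can choose $a=C_3(\epsilon\Gamma)^{1/4}$ so that $|m_i^{(j)}|\le a/2$ on this range. Write
$$x_j=\operatorname{sgn}(u_i)\,y_i^{(j)},\qquad\eta_j=\operatorname{sgn}(u_i)\sqrt{\beta_j}\,\zeta_i^{(j)}.$$
On $\Omega$, Eqs. (8) and (10) and Lemma 1 give
$$x_{j+1}\le x_j-\kappa\beta_jx_j^3+\beta_j\big(\kappa a^3/8+C(\lambda+a+1)\big)+\eta_j.$$
The ratio $\lambda/a$ does not depend on $d$, and $a\to\infty$. So for large $d$, on $\Omega$ and for $k_1\le j<k_2$,
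$$x_{j+1}\le x_j-\kappa\beta_j\big(x_j^3-a^3/4\big)+\eta_j,\qquad\max(x_j,a)\le\kappa a^3/4.\tag{19}$$
Since $\ln k_1\ge3^d$, we also have $\beta_j\le a^{-2}\le1$ on this range.

We now give the noise many independent opportunities to flip the spin. Divide $[k_1,k_2]$ into consecutive blocks, discarding an incomplete last one. Each block is specified by indices $p<p'<q$ with
$$1\le t_{p'}-t_p\le2,\qquad a^{-2}\le t_q-t_{p'}\le2a^{-2}.$$
By Eq. (18), there are at least $e^{c_1\Gamma}/4-1$ blocks. Call a block *successful* if
$$\max_{p\le j<p'}\sum_{l=j}^{p'-1}\eta_l\le a\qquad\text{and}\qquad\sum_{l=p'}^{q-1}\eta_l\le-(2+\kappa)a.$$

These conditions involve disjoint noise variables, as do different blocks. The first has probability at least $\frac12$ for large $a$, by the maximal inequality in reversed time. The sum in the second is a centred Gaussian with variance at least $\sigma^2a^{-2}$. Hence each block succeeds with probability at least $e^{-Ca^4}=e^{-C_4\epsilon\Gamma}$. We fix $\epsilon$ so that $C_4\epsilon\le c_1/2$. For large $d$, some block then succeeds with probability at least $1-e^{-2d}$.

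Suppose that $\Omega$ holds and that $x_j>0$ throughout a successful block. If $x_j>a$ on all of $[p,p']$, Eq. (19) gives
$$x_{p'}\le\tfrac14\kappa a^3-\tfrac34\kappa a^3+a<0,$$
which is impossible. So there is a last $j\in[p,p']$ with $x_j\le a$. The drift at that step is at most $\kappa a/4$, and it is negative at the later steps before $p'$. Therefore $x_{p'}\le(2+\kappa/4)a$. Applying Eq. (19) on $[p',q]$ now gives
$$x_q\le(2+\kappa/4)a+\kappa a/2-(2+\kappa)a<0,$$
again a contradiction.

Thus $T_i\ge k_1$ with probability at least $1-2e^{-2d}$. Since $X(k_1)=2^{-2r}X(k_2)\ge\epsilon\Gamma/8$, this is the required lower bound. The two bounds fail with total probability at most $3e^{-2d}\le e^{-d}$, which proves Theorem 3. ∎

## IX. What the Machine Computes

### A. With a Field on Every Spin

Theorem 1 gives $s^{(k)}\to0$, and hence $E(s^{(k)})\to0$, almost surely on every instance. If all $h_i$ are non-zero, it also gives
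$$\operatorname{sgn}s^{(k)}\to-\operatorname{sgn}h,$$
however strong the couplings are.

For instance, let
$$Q=\begin{pmatrix}8&6\\6&8\end{pmatrix},\qquad h=\begin{pmatrix}-2\\-1\end{pmatrix}.$$
The objective is strongly convex, with the interior minimiser $(5/14,-1/7)$ and $E^*=-2/7$. It therefore satisfies the PL inequality assumed in [4]. Rounding this minimiser gives the Ising ground state $(+1,-1)$. Yet the exact machine has limiting objective value $0$ and limiting output $(+1,+1)$. So the convergence guarantee of [4] does not extend to the exact transfer function.

An ancillary spin changes the outcome. If the field is replaced by couplings to an ancilla that also evolves under Eq. (1), the enlarged instance has $h=0$. All its spins are unreached, and by Theorem 2 its output never settles. The two usual encodings of a field thus lead to different limiting behaviour.

### B. With a Field on One Spin

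Let $Q$ be the adjacency matrix of a connected graph with positive edge weights, as in Max-Cut. Break the global spin-flip symmetry by taking $h_1<0$ and all other fields zero.

By induction, all amplitudes in one round have the same sign, so no input to the next round cancels. The limiting output is therefore
$$\operatorname{sgn}u_i=(-1)^{\operatorname{dist}(1,i)},$$
where distance counts edges. The weights play no role. This cut is optimal on bipartite graphs. On the unweighted complete graph it contains only $n-1$ edges, against the optimum $\lfloor n^2/4\rfloor$.

### C. With a Field on an Input Layer

Consider a feed-forward network with layers $V_1,\dots,V_D$, inputs $x_i$ on $V_1$, and values
$$x_i=\Big(\sum_{l\in V_{d-1}}w_{il}x_l\Big)^{1/3}\qquad(i\in V_d,\ d\ge2).$$
Suppose that every $x_i$ is non-zero. Set $h_i=-\kappa x_i^3$ on $V_1$, set $Q_{il}=Q_{li}=-\kappa w_{il}$ between consecutive layers, and set all other entries to zero. Induction in Eq. (3) gives $L_d=V_d$ and $u=x$. By Theorem 1, the rescaled amplitudes converge almost surely to the exact values of the network, although every coupling acts equally in both directions.

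This includes Boolean circuits. Represent true and false by positive and negative values of magnitude in $[\frac34,\frac54]$, and keep a node of value $1$ in each layer. Copying a value takes its cube root, which preserves the representation.

For two represented values $x,x'$, the number $1-x-x'$ has the sign of their NAND and magnitude in $[\frac12,\frac72]$. Its ninth root has magnitude in $[\frac34,\frac54]$. A NAND gate thus takes two layers.

Processing the gates in topological order, and copying earlier values forward, converts a circuit into an instance in logarithmic space. For the ECIM, $\kappa=2/3$ and the instance is rational. The circuit value problem is P-complete under logarithmic-space reductions [15]. Hence deciding whether a given spin of the ECIM converges in sign to $+1$ almost surely is P-hard.

## X. Conclusion and Outlook

At unit gain and with power-law step-sizes, the exact ECIM propagates the external field through the coupling graph one layer at a time, by nested cube roots. Where the field does not arrive, the machine samples a quartic Gibbs distribution whose temperature stays at $\sigma^2/2$, even though the injected noise vanishes. Under the conditions of Theorem 3, the time needed to freeze a spin is doubly exponential in its depth.

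These results rely on the gain being exactly one and on the cubic term of the transfer function being non-zero. They do not cover clipped transfer functions or varying gains. It would be interesting to determine how the search changes when the gain approaches one at a rate comparable to one of the scales $\beta_k^{1-3^{-d}}$, at which it competes with the stiffness of round $d$.
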